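\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\H{\mathrm{H}}
\def\B{\mathrm{B}}
\def\I{\mathrm{Id}}
\def\t{\tau}
\def\e{\varepsilon}
\def\dom{\mathrm{dom}}
\def\prox{\mathrm{prox}}
\def\proj{\mathrm{proj}}
\def\tr{\operatorname{tr}}
\def\dv{\operatorname{div}}
\def\dist{\operatorname{dist}}

\title{Almost everywhere twice epi-differentiability of parameterized convex functions and sensitivity analysis of variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

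\begin{abstract}
S.~Adly and L.~Bourdin showed that the solution of a fully perturbed variational inequality is differentiable at $t=0$ when its convex term $f(t,\cdot)$ has a proper second epi-derivative in a parameterized sense. We ask how often this hypothesis holds. In finite dimension we prove that it holds at almost every point of the graph of $\partial f(0,\cdot)$ whenever $f$ has a second-order expansion in $t$ with a Dini remainder, locally uniformly in the space variable. Nothing beyond convexity is required in that variable. The result extends to separable Hilbert spaces, outside a Haar null set, if the moving part of $f$ is Lipschitz continuous with respect to a trace class operator. Both conditions are optimal: for every modulus that is not Dini, and for every weight of infinite trace, we construct a problem whose solution is nondifferentiable at $t=0$ for almost every right-hand side. The proof rests on a maximal inequality for the Bregman distance of an arbitrary convex function. Applications are given to nonsmooth convex minimization and to projections onto moving convex sets.
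\end{abstract}

\tableofcontents

\section{Introduction}

Throughout, $\H$ is a real separable Hilbert space and $\B_R$ is its closed ball of center $0$ and radius $R$. We write $\Gamma_0(\H)$ for the set of proper lower semi-continuous convex functions on $\H$.

\subsection{Context of the paper}

Consider, for $t\geq0$, the problem of finding $y=y(t)\in\H$ such that
\begin{equation}\label{VI}
\forall b\in\H,\quad \langle A(t,y),b-y\rangle+f(t,b)-f(t,y)\geq\langle x(t),b-y\rangle,
\end{equation}
where $A(t,\cdot)$ is Lipschitz continuous and strongly monotone and $f(t,\cdot)\in\Gamma_0(\H)$.

When $f$ does not depend on $t$, the theory has two parts. The first is a criterion, which goes back to R.T.~Rockafellar \cite{R90} and C.N.~Do \cite{Do}: the solution is differentiable at $t=0$ if $f$ is twice epi-differentiable. The second says that every convex function meets the criterion at almost every point of the graph of its subdifferential. This form of Alexandrov's theorem comes from the work of F.~Mignot \cite{Mig} and R.T.~Rockafellar \cite{R85} (see also \cite{BN}). It follows from Rademacher's theorem applied to the proximity operator.

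S.~Adly and L.~Bourdin \cite{AB} extended the first part to $t$-dependent functions. Their criterion requires the quotients
\begin{equation}\label{quot}
\Delta^2_\t f(y|v)(w):=\frac{f(\t,y+\t w)-f(\t,y)-\t\langle v,w\rangle}{\t^2}
\end{equation}
to converge in the sense of Mosco to a \emph{proper} function. Properness is no longer automatic, and they characterized it by the existence of a convergent supporting hyperplane. S.~Adly and R.T.~Rockafellar \cite{AR} and G.~Wachsmuth \cite{Wac} later treated maximal monotone operators. In these works the generalized differentiability of the moving term, or of its resolvent, is an assumption. C.~Christof and G.~Wachsmuth \cite{CW} obtained a necessary and sufficient condition for a fixed function $f$.

To our knowledge the second part has no $t$-dependent counterpart. D.~Drusvyatskiy and A.S.~Lewis \cite{DL} proved generic nondegeneracy under linear perturbations of a fixed convex function, and J.~Bolte, A.~Daniilidis and A.S.~Lewis \cite{BDL} obtained generic smooth behavior for semi-algebraic problems. The closest result that we know is due to J.~Bolte, E.~Pauwels and A.~Silveti-Falls \cite{BPS}. In finite dimension they obtain differentiability for almost every value of the parameter, assuming that the resolvent is jointly locally Lipschitz and path differentiable. A statement valid for almost every $(t,x)$ gives no information at the prescribed value $t=0$.

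\subsection{Contributions of the paper}

We answer the following question. \emph{How regular must $f$ be in the parameter alone for the criterion of \cite{AB} to hold at $t=0$ for almost every right-hand side?}

Let $f(t,y)=h(y)+g(t,y)$, where $h\in\Gamma_0(\H)$ is arbitrary and $g(t,\cdot)$ is finite and convex. Suppose that
$$ g(t,y)=g(0,y)+tg_1(y)+t^2g_2(y)+O(t^2\omega(t)) $$
uniformly on bounded sets, with $\omega(t)\to0$. In finite dimension the exact threshold is the Dini condition $\int_0\omega(t)\,dt/t<\infty$. Under this condition $f$ has a proper second epi-derivative almost everywhere (Theorem~\ref{main}), and the solution of \eqref{VI} is differentiable at $t=0$ for almost every $x(0)$ (Theorem~\ref{mainVI}). Without it, both conclusions can fail almost everywhere (Theorem~\ref{sharp1}). In infinite dimension a second threshold appears. If $g(t,\cdot)$ is Lipschitz continuous for a weighted norm $\Vert K\cdot\Vert$, the almost everywhere result holds exactly when $K$ has finite trace (Theorems~\ref{main} and~\ref{sharp2}).

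Rademacher's theorem does not suffice here. Under our assumptions $g_1$ may be Lipschitz continuous on no open set, and the exceptional set may be residual (Remark~\ref{residual}). Moreover, a set of right-hand sides of positive measure may lead to solutions at which $f(0,\cdot)$ is singular, so the behavior of $g_1$ at Lebesgue almost every $y$ does not settle the matter. We differentiate $g_1$ in the geometry given by the Bregman distance of $f(0,\cdot)+\frac12\Vert\cdot\Vert^2$. The tool is a weak-type maximal inequality (Proposition~\ref{maximal}) whose constant does not depend on that function.

Several classical ideas enter the proofs. For smooth $f(0,\cdot)$, our threshold is akin to the square integrability criterion for differentiability of M.~Weiss, E.M.~Stein and A.~Zygmund \cite{SZ,WZ}, and our first counterexample adapts the lacunary series of that theory. The integration by parts in Lemma~\ref{energy} is a real analogue of the Chern--Levine--Nirenberg argument \cite{CLN}. The use of a contact set is inspired by the Alexandrov--Bakelman--Pucci method (see \cite{CC}). Maximal inequalities for the sections of a convex function were proved by L.A.~Caffarelli and C.E.~Guti\'errez \cite{CG} under a doubling condition, which is not available here.

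\subsection{Applications and additional comments}

We give two applications in $\R^n$. The first concerns the minimizers of $f(t,\cdot)-\langle x(t),\cdot\rangle$ and needs neither smoothness nor strong convexity. The second concerns the projection onto a moving convex set, with no assumption on its boundary. The additional comments contain the two counterexamples.

\subsection{Organization of the paper}

Section~\ref{sec2} collects the known results that we use, and Section~\ref{sec3} introduces our assumptions. The main results are proved in Section~\ref{sec4} and applied in Section~\ref{sec5}. Section~\ref{sec6} shows that the two thresholds are optimal.

\section{Recalls on epi-derivatives and negligible sets}\label{sec2}

\subsection{Twice epi-differentiability and variational inequalities}\label{sec21}

A family $(\varphi_\t)_{\t>0}$ in $\Gamma_0(\H)$ \emph{M-converges} to $\varphi$ if the following two conditions hold:
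\begin{itemize}
\item $\liminf\varphi_{\t_i}(w_i)\geq\varphi(w)$ whenever $\t_i\to0$ and $w_i\rightharpoonup w$;
\item the epigraph of $\varphi$ is contained in the inner limit of the epigraphs of $\varphi_\t$ as $\t\to0$.
\end{itemize}
This inner limit is always closed and convex, so M-limits are lower semi-continuous and convex. If the limit $\varphi$ belongs to $\Gamma_0(\H)$, Attouch's theorem \cite[Theorem~3.66]{Att} states that the graphs of $\partial\varphi_\t$ converge to the graph of $\partial\varphi$ in the sense of Painlev\'e--Kuratowski.

Let $f(t,\cdot)\in\Gamma_0(\H)$ for all $t\geq0$. Subdifferentials and conjugates are taken in the second variable. Suppose that $f(t,y)$ is finite for all $t$ and that $v\in\partial f(0,y)$. Following \cite{AB}, $f$ is \emph{twice epi-differentiable at $y$ for $v$} if the quotients \eqref{quot} M-converge. The limit is written $d^2_ef(y|v)$. A direct computation gives
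\begin{equation}\label{subd}
\xi\in\partial\big(\Delta^2_\t f(y|v)\big)(w)\iff v+\t\xi\in\partial f(\t,y+\t w).
\end{equation}
The next result, for $t$-independent functions, is due to Rockafellar and Do \cite{Do,R90}. A proof is also given in \cite[Section~4.1]{AB}.

\begin{proposition}\label{RD}
Let $\varphi\in\Gamma_0(\H)$ and $v\in\partial\varphi(y)$. Suppose that the graphs of $\partial(\Delta^2_\t\varphi(y|v))$ converge to the graph of a maximal monotone operator $M$. Then $q:=d^2_e\varphi(y|v)$ exists, belongs to $\Gamma_0(\H)$ and is positively homogeneous of degree two, with $q(0)=0$ and $\partial q=M$.
\end{proposition}

We use it through the following known consequence.

\begin{lemma}\label{gateaux}
Let $\varphi\in\Gamma_0(\H)$ and suppose that $P:=\prox_\varphi$ is G\^ateaux differentiable at $z$. Then $q:=d^2_e\varphi(Pz|z-Pz)$ exists and belongs to $\Gamma_0(\H)$. Its domain is a linear subspace, in which the range of $P'(z)$ is dense.
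\end{lemma}

\begin{proof}
By \eqref{subd}, the proximity operator of $\Delta^2_\t\varphi(Pz|z-Pz)$ is $\xi\mapsto(P(z+\t\xi)-Pz)/\t$. These nonexpansive maps converge pointwise to $P'(z)$. Hence the graphs of the subdifferentials converge to the linear space $\{(P'(z)\xi,\xi-P'(z)\xi)\mid\xi\in\H\}$, which is maximal monotone by Minty's theorem. So Proposition~\ref{RD} applies. The functions $q$ and $q(-\,\cdot)$ have the same subdifferential and vanish at $0$, hence they coincide. Thus $\dom(q)$ is a symmetric convex cone. Finally the range of $P'(z)$ is the domain of $\partial q$, which is dense in $\dom(q)$.
\end{proof}

If $A:\H\to\H$ is Lipschitz continuous and $\alpha$-strongly monotone and $\varphi\in\Gamma_0(\H)$, then $\prox_{A,\varphi}:=(A+\partial\varphi)^{-1}$ is defined on all of $\H$ and is $\frac1\alpha$-Lipschitz. The solution of \eqref{VI} is $\prox_{A(t,\cdot),f(t,\cdot)}(x(t))$. As in \cite{AB}, we write $A\in\mathcal A_{\rm unif}(\cdot,\H)$ if the maps $A(t,\cdot)$ are Lipschitz continuous and strongly monotone with constants independent of $t$. Such a map is \emph{semi-differentiable} at $y$ if
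$$ D_sA(y)(w):=\lim_{\t\to0,\ w'\to w}\frac{A(\t,y+\t w')-A(0,y)}{\t} $$
exists for every $w$. The map $D_sA(y)$ is then Lipschitz continuous and strongly monotone with the same constants.

\subsection{Negligible sets and almost everywhere differentiability}\label{sec22}

We fix an orthonormal basis $(e_j)$ of $\H$, finite or infinite, and a \emph{weight} $K$, that is, an operator given by $Ke_j=\kappa_je_j$ with $0<\kappa_j\leq1$. Its trace is $\tr K=\sum_j\kappa_j$.

A set is \emph{Haar null} \cite{Chr} if it lies in a Borel set all of whose translates are null for one Borel probability measure. Haar null sets are stable under countable unions and have dense complements.

When $\tr K<\infty$, let $\mu_c$ be the Gaussian measure with mean $c\in\H$ and covariance $K$. We call a set \emph{negligible} if it lies in a Borel set that is $\mu_c$-null for every $c\in\H$. Negligible sets are Haar null. In finite dimension they are the Lebesgue null sets.

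We need two classical theorems. First, a Lipschitz map from an open subset of $\H$ to a Hilbert space is G\^ateaux differentiable outside a negligible set \cite{Aro,Phe}. Second, by Alexandrov's theorem, a finite convex function $U$ on $\R^n$ has a second-order Taylor expansion at almost every point \cite[Theorem~13.51]{RW}. We write $\nabla U$ and $\nabla^2U$ for its coefficients.

\section{Setting and admissible functions}\label{sec3}

\subsection{Assumptions of the paper}

We say that $\varphi$ is \emph{$(K,L)$-Lipschitz} on a set if $|\varphi(y)-\varphi(y')|\leq L\Vert K(y-y')\Vert$ for all $y$, $y'$ in that set.

\begin{definition}[Admissible function]\label{adm}
A function $f$ on $\R_+\times\H$ is \emph{admissible} if $f(t,y)=h(y)+g(t,y)$, where $h\in\Gamma_0(\H)$, each $g(t,\cdot):\H\to\R$ is convex and continuous, and there are $g_1,g_2:\H\to\R$ with the following property. For every $R>0$ there exist $T>0$, $L>0$ and a Borel function $\omega:(0,T]\to\R_+$ such that:
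\begin{enumerate}
\item[(H1)] $|g(t,y)-g(0,y)-tg_1(y)-t^2g_2(y)|\leq t^2\omega(t)$ on $(0,T]\times\B_R$, where
$$ \lim_{t\to0}\omega(t)=0\qquad\text{and}\qquad\int_0^T\omega(t)\,\frac{dt}{t}<\infty; $$
\item[(H2)] $g(t,\cdot)$ is $(K,L)$-Lipschitz on $\B_R$ for all $t\in[0,T]$.
\end{enumerate}
\end{definition}

\begin{remark}\label{remadm}
In finite dimension (H2) follows from (H1), since finite convex functions that converge pointwise are eventually equi-Lipschitz on each ball. Admissibility then holds, for instance, if $g$ is convex in $y$ and of class $C^2$ in $t$, with $\partial_t^2g$ H\"older continuous in $t$, locally uniformly in $y$.

In infinite dimension, let $g(t,y)=\tilde g(t,Jy)$, where $J$ is a trace class operator and the $\tilde g(t,\cdot)$ are equi-Lipschitz on balls. Diagonalizing $J^*J$ shows that (H2) holds for a basis and a weight of finite trace. The embedding of $H^2(0,1)$ into $L^2(0,1)$ is such an operator.
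\end{remark}

\begin{example}\label{exabs}
The uniformity in (H1) matters, and it excludes kinks that move at positive speed. Take the function $f(t,y)=|y-t|$ studied in \cite[Section~4.1]{AB}. For each $y$ it is affine in $t$ near $t=0$. Yet $\Delta^2_\t f(0|v)(1)=-(1+v)/\t\to-\infty$ for all $v\in(-1,1)$, so properness fails on a whole segment of the graph of $\partial f(0,\cdot)$. On the other hand the conjugate $f^*(t,v)=\delta_{[-1,1]}(v)+tv$ is admissible, where $\delta$ denotes the indicator function. Theorem~\ref{mainVI} will therefore cover this example.
\end{example}

\subsection{Dyadic decomposition of the first variation}

\begin{definition}[Dyadic decomposition]\label{dyadic}
A function $\rho$ has a \emph{dyadic decomposition of size at most $\mathcal E$ on $\B_R$} if $\rho=\sum_{k\geq0}d_k$ on $\B_R$, where $d_k=d_k^+-d_k^-$ with $d_k^\pm:\H\to\R$ convex, and if there are $L,\e_k\geq0$ with $L\sum_k\e_k\leq\mathcal E$ such that
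$$ |d_k|\leq2^{-k}\e_k\ \text{ on }\B_R,\qquad d_k^\pm\text{ is $(K,2^kL)$-Lipschitz on }\B_R. $$
\end{definition}

\begin{lemma}\label{decomp}
Let $f$ be admissible and $R>0$. Then $g_2$ is continuous. Moreover, for every $\mathcal E>0$ there is a function $G$ such that:
\begin{enumerate}
\item[\rm(i)] $G$ is a difference of two finite convex functions and is $(K,L')$-Lipschitz on $\B_R$ for some $L'$;
\item[\rm(ii)] $g_1-G$ has a dyadic decomposition of size at most $\mathcal E$ on $\B_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H1), the continuous functions $(g(2t,\cdot)-2g(t,\cdot)+g(0,\cdot))/(2t^2)$ converge to $g_2$ uniformly on balls. Now set, for $0<t\leq T/2$,
$$ G^t:=\frac{2g(t,\cdot)}{t}-\frac{g(2t,\cdot)+3g(0,\cdot)}{2t},\qquad\tilde\omega(t):=\omega(t)+\omega(2t). $$
Both fractions are convex and $(K,2L/t)$-Lipschitz on $\B_R$, and (H1) gives $|G^t-g_1|\leq2t\tilde\omega(t)$ there. For large $k$, choose $t_k\in[2^{-k},2^{1-k}]$ at which $\tilde\omega$ does not exceed its mean for $dt/t$ over this interval. Then $\sum_k\tilde\omega(t_k)<\infty$. The function $d_k:=G^{t_{k+1}}-G^{t_k}$ is a difference of two convex functions that are $(K,6L2^k)$-Lipschitz on $\B_R$, and
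$$ |d_k|\leq2^{-k}\cdot4\big(\tilde\omega(t_k)+\tilde\omega(t_{k+1})\big)\quad\text{on }\B_R. $$
Since $g_1-G^{t_N}=\sum_{k\geq N}d_k$, it suffices to take $G=G^{t_N}$ with $N$ large.
\end{proof}

\section{Main results}\label{sec4}

In this section we assume that $\tr K<\infty$, which is no restriction in finite dimension.

\subsection{A maximal inequality for Bregman distances}

We first show that the terms of a dyadic decomposition are almost orthogonal for the Dirichlet form attached to any convex function.

\begin{lemma}\label{energy}
Let $\H$ be finite-dimensional. Suppose that $\rho=\sum_kd_k$ is a finite sum, with $d_k^\pm$ smooth, which forms a dyadic decomposition of size at most $\mathcal E$ on $\B_R$. Then, for every convex $R$-Lipschitz function $U:\H\to\R$ and every $c\in\H$,
$$ \int_\H\big\langle\nabla^2U\,\nabla\rho(\nabla U),\nabla\rho(\nabla U)\big\rangle\,d\mu_c\leq16\sqrt{\tr K}\,\mathcal E. $$
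\end{lemma}

\begin{proof}
The mollifications of $U$ are convex and $R$-Lipschitz. Their first and second derivatives converge to $\nabla U$ and $\nabla^2U$ wherever $U$ has a second-order expansion. The integrand is nonnegative, so by Fatou's lemma we may assume that $U$ is smooth with bounded Hessian.

Let $\chi$ be the density of $\mu_c$ and let $V_j^\pm:=\nabla d_j^\pm\circ\nabla U$. Since $\nabla U$ takes its values in $\B_R$, we have $\Vert K^{-1}V_j^\pm\Vert\leq2^jL$. Also $K\nabla\chi(z)=-(z-c)\chi(z)$. Hence
$$ \int|\langle\nabla\chi,V_j^\pm\rangle|\,dz\leq2^jL\int\Vert z-c\Vert\,d\mu_c\leq2^jL\sqrt{\tr K}. $$
The divergence of $V_j^\pm$ is the trace of a product of two positive semi-definite matrices, so it is nonnegative. Since $\int\chi\dv V_j^\pm\,dz=-\int\langle\nabla\chi,V_j^\pm\rangle\,dz$, we get
$$ \int|\dv(\chi V_j^\pm)|\,dz\leq2\cdot2^jL\sqrt{\tr K}. $$
The integral to be estimated is $\sum_{j,k}I_{jk}$, where
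\begin{align*}
I_{jk}&:=\int\big\langle\nabla^2U\,\nabla d_k(\nabla U),\nabla d_j(\nabla U)\big\rangle\,d\mu_c\\
&\phantom{:}=-\int d_k(\nabla U)\,\dv\big(\chi(V_j^+-V_j^-)\big)\,dz.
\end{align*}
Thus $|I_{jk}|\leq4L\sqrt{\tr K}\,2^{j-k}\e_k$. As $I_{jk}=I_{kj}$, the sum is at most $2\sum_k\sum_{j\leq k}|I_{jk}|\leq16L\sqrt{\tr K}\sum_k\e_k$.
\end{proof}

Now let $\varphi\in\Gamma_0(\H)$ be arbitrary. Set $P:=\prox_\varphi$ and $Q:=\varphi+\frac12\Vert\cdot\Vert^2$. The Bregman distance of $Q$ is
$$ D_z(b):=Q(b)-Q(Pz)-\langle z,b-Pz\rangle=Q(b)+Q^*(z)-\langle z,b\rangle\geq0. $$
Let $\Omega_R:=\{z\in\H\mid\Vert Pz\Vert<R\}$. For $\lambda>0$ and $\rho$ continuous on $\B_R$, let $E_\lambda(\rho)$ be the set of $z\in\Omega_R$ for which there exist $b\in\B_R\cap\dom(\varphi)$ and $\theta\in(0,1)$ with
$$ (1-\theta)\,\big|\rho\big(Pz+\theta(b-Pz)\big)-\rho(Pz)\big|^2>\lambda D_z(b). $$
Both sides are continuous in $z$, so $E_\lambda(\rho)$ is open.

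\begin{proposition}\label{maximal}
If $\rho$ has a dyadic decomposition of size at most $\mathcal E$ on $\B_{R+1}$, then
$$ \mu_c\big(E_\lambda(\rho)\big)\leq\frac{16\sqrt{\tr K}\,\mathcal E}{\lambda} $$
for all $\lambda>0$ and all $c\in\H$.
\end{proposition}

\begin{proof}
The idea is to construct a convex function $U$ for which the integrand of Lemma~\ref{energy} is at least $\lambda$ on $E_\lambda(\rho)$. We may assume that $\Omega_R\neq\emptyset$.

\medskip

\emph{Step 1: reduction.} If $\rho_i\to\rho$ pointwise on $\B_R$, then $E_\lambda(\rho)\subset\bigcup_{l}\bigcap_{i\geq l}E_\lambda(\rho_i)$, so the estimate passes to the limit. We use this three times: we truncate the series, compose with the orthogonal projection $\Pi$ onto $\H_n:=\operatorname{span}(e_1,\ldots,e_n)$, and mollify in $\H_n$. We may therefore assume that the sum is finite and that the $d_k^\pm$ are smooth functions of $\Pi y$ satisfying the bounds of Definition~\ref{dyadic} on $\B_R$.

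\medskip

\emph{Step 2: construction of $U$.} For $a,b\in\B_R\cap\dom(\varphi)$ and $s\in[0,1]$, write $y_s:=a+s(b-a)$ and set
\begin{gather*}
m_{a,b}(s):=\frac1\lambda\langle\nabla\rho(y_s),b-a\rangle^2,\\
I_{a,b}(s):=\int_0^1\min(s,r)\big(1-\max(s,r)\big)m_{a,b}(r)\,dr,\\
\eta_{a,b}(s):=(1-s)Q(a)+sQ(b)-I_{a,b}(s).
\end{gather*}
Thus $\eta_{a,b}''=m_{a,b}$, $\eta_{a,b}(0)=Q(a)$ and $\eta_{a,b}(1)=Q(b)$. Moreover $0\leq I_{a,b}(s)\leq Cs(1-s)$, with $C$ independent of $a$ and $b$. Define
$$ u(z):=\sup_{a\in\B_R}\big\{\langle z,a\rangle-Q(a)\big\},\qquad U(z):=\sup_{a,b,s}\big\{\langle z,y_s\rangle-\eta_{a,b}(s)\big\}. $$
These functions are finite, convex and $R$-Lipschitz, and $U\geq u$.

\medskip

\emph{Step 3: $E_\lambda(\rho)\subset\{U>u\}$.} Let $z\in\Omega_R$ satisfy $U(z)=u(z)$. Take $a=Pz$, which attains the supremum defining $u(z)$, and any $b\in\B_R\cap\dom(\varphi)$. The function $\psi(s):=\eta_{a,b}(s)-\langle z,y_s\rangle+u(z)$ is nonnegative, with $\psi(0)=0$ and $\psi(1)=D_z(b)$. In particular $\psi'(0)\geq0$. By Taylor's formula and the Cauchy--Schwarz inequality,
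\begin{align*}
D_z(b)\geq\int_0^1(1-r)\,m_{a,b}(r)\,dr&\geq(1-\theta)\int_0^\theta m_{a,b}(r)\,dr\\
&\geq\frac{1-\theta}{\lambda}\,|\rho(y_\theta)-\rho(a)|^2
\end{align*}
for all $\theta\in(0,1)$. Hence $z\notin E_\lambda(\rho)$.

\medskip

\emph{Step 4: the measure of $\{U>u\}$.} Let $U(z)>u(z)$. Since $\langle z,y_s\rangle-\eta_{a,b}(s)\leq u(z)+I_{a,b}(s)$, the quantity $I_{a,b}(s)$ stays away from $0$ along a maximizing sequence for $U(z)$. Hence $s$ stays in a compact subset of $(0,1)$. As $Q$ is bounded below, $Q(a)$ and $Q(b)$ then stay bounded. The function $Q$ is weakly lower semi-continuous, and $I_{a,b}(s)$ is a continuous function of $(\Pi a,\Pi b,s)$. By weak compactness the supremum is attained at some $(a,b,s)$ with $I_{a,b}(s)>0$. In particular $0<s<1$, $\Pi(b-a)\neq0$ and $\eta_{a,b}'(s)=\langle z,b-a\rangle$.

Let $\xi\in\H_n$ and $\beta\in\R$. Testing the supremum with $(a,b,s+\e\beta)$ gives
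$$ U(z+\e\xi)\geq U(z)+\e\langle\xi,y_s\rangle+\e^2\Big(\beta\langle\xi,b-a\rangle-\frac{\beta^2}{2}m_{a,b}(s)\Big)+o(\e^2). $$
Suppose that the restriction of $U$ to $z+\H_n$ has a second-order expansion at $z$, with coefficients $\nabla U(z)$ and $\nabla^2U(z)$. Then $\nabla U(z)=\Pi y_s$ and
\begin{equation}\label{hess}
\langle\nabla^2U(z)\xi,\xi\rangle\geq2\beta\langle\xi,b-a\rangle-\beta^2m_{a,b}(s).
\end{equation}
Taking $\xi=\Pi(b-a)$ and $\beta\to+\infty$ shows that $m_{a,b}(s)\neq0$. We may therefore take $\xi=\nabla\rho(y_s)=\nabla\rho(\nabla U(z))$ and $\beta=\lambda/\langle\xi,b-a\rangle$. The right-hand side of \eqref{hess} then equals $\lambda$.

Thus, on each translate of $\H_n$, the integrand of Lemma~\ref{energy} is at least $\lambda$ almost everywhere in $\{U>u\}$. The measure $\mu_c$ is the product of its marginals on $\H_n$ and $\H_n^\perp$. Lemma~\ref{energy} and Fubini's theorem give $\lambda\,\mu_c(\{U>u\})\leq16\sqrt{\tr K}\,\mathcal E$.
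\end{proof}

\subsection{Almost everywhere twice epi-differentiability}

From now on $f_0:=f(0,\cdot)$ and $P:=\prox_{f_0}$. The map $z\mapsto(Pz,z-Pz)$ is Minty's bi-Lipschitz parameterization of the graph of $\partial f_0$.

\begin{theorem}\label{main}
Let $\tr K<\infty$ and let $f$ be admissible. There is a set $Z\subset\H$ with negligible complement such that the following holds for all $z\in Z$, with $y:=Pz$ and $v:=z-Pz$:
\begin{enumerate}
\item[\rm(i)] $q:=d^2_ef_0(y|v)$ exists and its domain $V$ is a linear subspace;
\item[\rm(ii)] $f$ is twice epi-differentiable at $y$ for $v$, and $d^2_ef(y|v)\in\Gamma_0(\H)$;
\item[\rm(iii)] $d^2_ef(y|v)$ equals $q+\ell$ on $V$ and $+\infty$ outside $V$, where $\ell:V\to\R$ is the linear form determined by \eqref{claim} below.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to find, for each integer $R\geq1$, a negligible set outside of which the conclusions hold on $\Omega_R$.

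\medskip

\emph{Step 1: the exceptional set.} Let $G_N$ be given by Lemma~\ref{decomp} on $\B_{R+1}$ with $\mathcal E=8^{-N}$, and let $\rho_N:=g_1-G_N$. Proposition~\ref{maximal} with $\varphi=f_0$ gives $\sum_N\mu_c(E_{4^{-N}}(\rho_N))<\infty$ for all $c$. By the Borel--Cantelli lemma and Section~\ref{sec22}, every $z\in\Omega_R$ outside a negligible set has the following properties:
\begin{itemize}
\item $z\notin E_{4^{-N}}(\rho_N)$ for all large $N$;
\item $P$ and all the functions $G_N\circ P$ are G\^ateaux differentiable at $z$.
\end{itemize}
Fix such a point. By Lemma~\ref{gateaux}, assertion (i) holds and the nonnegative functions $q_\t:=\Delta^2_\t f_0(y|v)$ M-converge to $q$. For $s>0$ set
\begin{align*}
\gamma_\t(w)&:=\frac{g_1(y+\t w)-g_1(y)}{\t},\\
F^s_\t(w)&:=\frac{f(s\t,y+\t w)-f(s\t,y)-\t\langle v,w\rangle}{\t^2}.
\end{align*}
The function $F^s_\t$ is convex and vanishes at $0$, and $F^1_\t=\Delta^2_\t f(y|v)$. By (H1) and the continuity of $g_2$, for each fixed $s$ we have
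\begin{equation}\label{expand}
F^s_\t=q_\t+s\gamma_\t+o(1)\quad\text{as }\t\to0,\text{ uniformly on bounded sets.}
\end{equation}

\medskip

\emph{Step 2: differentiation of $g_1$.} Call a sequence $(\t_i,w_i)$ \emph{tame with limit $w$} if $\t_i\to0$, $w_i\rightharpoonup w$ and $\sup_iq_{\t_i}(w_i)<\infty$. By M-convergence, the limits of tame sequences are exactly the elements of $V$. We claim that there is a linear form $\ell$ on $V$ such that
\begin{equation}\label{claim}
\gamma_{\t_i}(\theta w_i)\longrightarrow\theta\,\ell(w)
\end{equation}
for every tame sequence with limit $w$ and every $\theta\in(0,1)$.

Given such a sequence, we have $y+\t_iw_i\in\B_R$ for large $i$, and
$$ D_z(y+\t_iw_i)=\t_i^2\Big(q_{\t_i}(w_i)+\frac12\Vert w_i\Vert^2\Big)\leq M^2\t_i^2 $$
for some $M>0$. Hence, for all large $N$ and $i$,
$$ |\rho_N(y+\theta\t_iw_i)-\rho_N(y)|\leq\frac{2^{-N}M\t_i}{\sqrt{1-\theta}}. $$
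As a difference of convex functions, $G_N$ has directional derivatives $G_N'(y;\cdot)$. It is Lipschitz continuous on $\B_{R+1}$ for the norm $\Vert K\cdot\Vert$, and $Kw_i\to Kw$ because $K$ is compact. Thus $(G_N(y+\theta\t_iw_i)-G_N(y))/\t_i\to\theta G_N'(y;w)$, and
$$ \limsup_{i\to\infty}\big|\gamma_{\t_i}(\theta w_i)-\theta G_N'(y;w)\big|\leq\frac{2^{-N}M}{\sqrt{1-\theta}}. $$
It follows that $(G_N'(y;w))_N$ is a Cauchy sequence and that \eqref{claim} holds with $\ell(w):=\lim_NG_N'(y;w)$.

The map $\xi\mapsto G_N'(y;P'(z)\xi)$ is the G\^ateaux derivative of $G_N\circ P$ at $z$. So the continuous function $G_N'(y;\cdot)$ is linear on the range of $P'(z)$, and hence on $V$ by Lemma~\ref{gateaux}. Therefore $\ell$ is linear. We extend $q+\ell$ by $+\infty$ outside $V$.

\medskip

\emph{Step 3: the lower bound.} Let $\t_i\to0$ and $w_i\rightharpoonup w$. We prove that $\liminf F^1_{\t_i}(w_i)\geq(q+\ell)(w)$. We may assume that the lower limit is a limit and that $F^1_{\t_i}(w_i)$ is bounded above. Then the numbers $p_i:=q_{\t_i}(w_i)$ are finite.

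Suppose that $p_i\to+\infty$ along a subsequence. By convexity $q_{\t_i}(w_i/p_i)\leq1$ for large $i$, so $(\t_i,w_i/p_i)$ is tame with limit $0$. By \eqref{expand} and \eqref{claim} with $\theta=\frac12$, we have $F^2_{\t_i}(w_i/(2p_i))\geq-o(1)$. The convexity of $F^2_{\t_i}$ gives
$$ F^2_{\t_i}(w_i)\geq2p_i\,F^2_{\t_i}\Big(\frac{w_i}{2p_i}\Big)\geq-o(p_i). $$
Using \eqref{expand} again, $F^1_{\t_i}(w_i)=\frac12p_i+\frac12F^2_{\t_i}(w_i)+o(1)\to+\infty$, which is a contradiction.

Hence $(\t_i,w_i)$ is tame and $w\in V$. For every $s>0$, the convexity of $F^s_{\t_i}$ gives
$$ p_i+s\gamma_{\t_i}(w_i)+o(1)=F^s_{\t_i}(w_i)\geq2F^s_{\t_i}(w_i/2)\geq s\ell(w)-o(1). $$
We divide by $s$, let $i\to\infty$, and then let $s\to\infty$. This yields $\liminf\gamma_{\t_i}(w_i)\geq\ell(w)$. Since $\liminf p_i\geq q(w)$, the lower bound follows from \eqref{expand}.

\medskip

\emph{Step 4: the upper bound.} Let $w\in V$ and choose $w_\t\to w$ with $q_\t(w_\t)\to q(w)$. For $\theta\in(0,1)$ we have $q_\t(\theta w_\t)\leq\theta q_\t(w_\t)$. By \eqref{expand} and \eqref{claim},
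$$ \limsup_{\t\to0}F^1_\t(\theta w_\t)\leq\theta\,(q+\ell)(w). $$
So $(\theta w,\theta(q+\ell)(w))$ belongs to the inner limit of the epigraphs of $F^1_\t$. This set is closed, and it is stable under increasing the last coordinate. Letting $\theta\to1$, we see that it contains the epigraph of $q+\ell$.

Thus $F^1_\t$ M-converges to $q+\ell$. This function vanishes at $0$ and never takes the value $-\infty$, so it belongs to $\Gamma_0(\H)$.
\end{proof}

\begin{remark}
By \cite[Section~4.1]{AB}, assertion (ii) implies that the quotients \eqref{quot} admit a convergent supporting hyperplane. The same section exhibits second epi-derivatives that are improper, or negative at the origin. For admissible functions both phenomena are confined to a negligible set.
\end{remark}

\subsection{Sensitivity analysis for almost every right-hand side}

\begin{theorem}\label{mainVI}
Let $\tr K<\infty$ and let $f(t,\cdot)\in\Gamma_0(\H)$ for all $t\geq0$. Assume that:
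\begin{enumerate}
\item[\rm(i)] $f$ is admissible, or $f^*$ is admissible;
\item[\rm(ii)] $A\in\mathcal A_{\rm unif}(\cdot,\H)$ is semi-differentiable at every point.
\end{enumerate}
Then there is a dense set $X\subset\H$ with the following property. If $x:\R_+\to\H$ is differentiable at $t=0$ and $x(0)\in X$, then the solution of \eqref{VI} is differentiable at $t=0$ and
$$ y'(0)=\prox_{D_sA(y_0),\,\varphi}(x'(0)). $$
Here $y_0:=y(0)$ and $v_0:=x(0)-A(0,y_0)$, and $\varphi$ is $d^2_ef(y_0|v_0)$ in the first case of {\rm(i)} and $(d^2_ef^*(v_0|y_0))^*$ in the second. The complement of $X$ is negligible if $\H$ is finite-dimensional or if $A(0,\cdot)=\I$.
\end{theorem}

\begin{proof}
Let $Z$ be given by Theorem~\ref{main} for $f$ or for $f^*$, recalling in the second case that $\prox_{f_0^*}=\I-P$. Set
$$ \Theta(z):=A(0,Pz)+z-Pz,\qquad X:=\Theta(Z). $$
The map $\Theta$ is Lipschitz continuous. It is onto, because \eqref{VI} is solvable at $t=0$ for every right-hand side. Hence $X$ is dense and $\H\setminus X\subset\Theta(\H\setminus Z)$. This last set is negligible in finite dimension, and also when $A(0,\cdot)=\I$, since then $\Theta=\I$.

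Let $x(0)=\Theta(z)$ with $z\in Z$, so that $y_0=Pz$ and $v_0=z-Pz$. In both cases $\varphi\in\Gamma_0(\H)$. We now argue as in \cite[Section~4.2]{AB}. By Attouch's theorem, \eqref{subd} and the relation $\partial f^*(t,\cdot)=\partial f(t,\cdot)^{-1}$, the sets
$$ \mathcal G_\t:=\{(w,\xi)\mid v_0+\t\xi\in\partial f(\t,y_0+\t w)\} $$
converge to the graph of $\partial\varphi$. Let $w:=\prox_{D_sA(y_0),\varphi}(x'(0))$ and $\xi:=x'(0)-D_sA(y_0)(w)\in\partial\varphi(w)$. Choose $(w_\t,\xi_\t)\in\mathcal G_\t$ converging to $(w,\xi)$. Then $y_0+\t w_\t$ solves \eqref{VI} at $t=\t$ with the right-hand side
$$ A(\t,y_0+\t w_\t)+v_0+\t\xi_\t=x(\t)+o(\t). $$
The solution operators are Lipschitz continuous uniformly in $\t$. Therefore $y(\t)=y_0+\t w_\t+o(\t)=y_0+\t w+o(\t)$.
\end{proof}

\section{Applications to convex minimization and to moving sets}\label{sec5}

In this section $\H=\R^n$, so that (H2) can be ignored.

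\subsection{Parameterized nonsmooth convex minimization}

\begin{proposition}
Let $f$ be admissible. For almost every $v\in\R^n$ such that $f_0-\langle v,\cdot\rangle$ has a minimizer, this minimizer $y_0$ is unique and the following holds. If $x:\R_+\to\R^n$ is differentiable at $t=0$ and $x(0)=v$, then
$$ \mathcal S(t):=\argmin_{y\in\R^n}\big[f(t,y)-\langle x(t),y\rangle\big] $$
is nonempty for small $t$. Every selection $y(t)\in\mathcal S(t)$ is differentiable at $t=0$, and $y'(0)$ is the unique minimizer of $d^2_ef(y_0|v)-\langle x'(0),\cdot\rangle$.
\end{proposition}

\begin{proof}
The vectors $v$ under consideration lie in $\dom(f_0^*)$. We discard three null sets: the set $(\I-P)(\R^n\setminus Z)$, the boundary of $\dom(f_0^*)$, and the interior points at which $f_0^*$ has no second-order expansion. For the remaining $v$, the only minimizer is $y_0=\nabla f_0^*(v)$, and $y_0+v\in Z$.

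The conjugate of $\Delta^2_\t f_0(y_0|v)$ is $\Delta^2_\t f_0^*(v|y_0)$, which converges locally uniformly to a finite quadratic form. Conjugation preserves epi-convergence \cite[Theorem~11.34]{RW}, so $q=d^2_ef_0(y_0|v)$ is the conjugate of this form and is strongly convex. By Theorem~\ref{main}, the convex functions
$$ \Delta^2_\t f(y_0|v)-\Big\langle\frac{x(\t)-v}{\t},\cdot\Big\rangle $$
epi-converge to $q+\ell-\langle x'(0),\cdot\rangle$, which is strongly convex and has a unique minimizer $w$. By \cite[7.32(c) and Theorem~7.33]{RW}, their sets of minimizers are nonempty for small $\t$ and shrink to $w$. These sets are $(\mathcal S(\t)-y_0)/\t$.
\end{proof}

\subsection{Projection onto a moving convex set}

\begin{proposition}
Let $C(t)=C_0+C_1(t)$, where $C_0\subset\R^n$ is nonempty, closed and convex, and each $C_1(t)$ is nonempty, compact and convex. Suppose that the support function $g(t,\cdot)$ of $C_1(t)$ satisfies {\rm(H1)} on the unit ball. Then, for almost every $x_0\in\R^n$, the map $t\mapsto\proj_{C(t)}(x(t))$ is differentiable at $t=0$ whenever $x(\cdot)$ is differentiable at $t=0$ and $x(0)=x_0$.
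\end{proposition}

\begin{proof}
By homogeneity (H1) holds on every ball. The conjugate of $f(t,\cdot):=\delta_{C(t)}$ is the sum of $g(t,\cdot)$ and the support function of $C_0$, so it is admissible. We apply Theorem~\ref{mainVI} with $A=\I$.
\end{proof}

In contrast with \cite[Section~5.3]{AB}, the sets need not be described by smooth constraints, they may move at positive speed, and $\proj_{C(0)}(x_0)$ need not remain in $C(t)$. In exchange, the conclusion holds only for almost every $x_0$.

\section{Additional comments}\label{sec6}

In both constructions below $h=0$, $A=\I$ and $y_x(t):=\prox_{g(t,\cdot)}(x)$. By the main theorem of \cite{AB}, or the proof of Theorem~\ref{mainVI}, a proper second epi-derivative at $y_x(0)$ for $x-y_x(0)$ makes $y_x$ differentiable at $t=0$. So the examples violate the almost everywhere conclusions of both Theorem~\ref{main} and Theorem~\ref{mainVI}.

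\subsection{Comments on the Dini condition}

\begin{theorem}\label{sharp1}
Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing, with $\omega(0^+)=0$ and $\int_0^1\omega(t)\,dt/t=\infty$. There exist $g:\R_+\times\R\to\R$ and $g_1:\R\to\R$ such that:
\begin{enumerate}
\item[\rm(i)] $g(0,y)=y^2/2$, and each $g(t,\cdot)$ is smooth with $\frac12\leq\partial^2_yg\leq\frac32$;
\item[\rm(ii)] $\partial_t^2g$ is continuous, and $|g(t,y)-g(0,y)-tg_1(y)|\leq t^2\omega(t)$ for all $t>0$ and $y\in\R$;
\item[\rm(iii)] $\limsup_{t\to0}|y_x(t)-y_x(0)|/t=+\infty$ for almost every $x\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\geq1$, let $a_k$ be the largest integer power of $2$ with $32a_k^2\leq\omega(2^{-k})$. Then $(a_k)$ is nonincreasing, $a_k\leq\frac18$ and $\sum_ka_k^2=\infty$. The integers $n_k:=2^k/(8a_k)$ are powers of $2$ with $n_{k+1}\geq2n_k$. Fix a smooth function $\phi$ on $\R_+$ with $0\leq\phi(s)\leq s$, $\phi(s)=s$ for $s\leq1$ and $\phi(s)=0$ for $s\geq2$. Define
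$$ g(t,y):=\frac{y^2}{2}+\sum_{k\geq1}2^{-k}\phi(2^kt)\,\frac{a_k}{n_k}\sin(n_ky),\qquad g_1(y):=\sum_{k\geq1}\frac{a_k}{n_k}\sin(n_ky). $$
For $t>0$ only the indices with $2^k<2/t$ contribute to $g$. Thus $|\partial_y^2g-1|\leq\frac t8\sum_{2^k<2/t}2^k\leq\frac12$, which proves (i).

The series $\partial_t^2g=8\sum_ka_k^2\phi''(2^kt)\sin(n_ky)$ converges uniformly, since $a_k\to0$ and at most one term is nonzero at each point. Moreover $a_k/n_k\leq2^{-k}\omega(2^{-k})/4$, so
$$ |g(t,y)-g(0,y)-tg_1(y)|\leq t\sum_{2^{-k}<t}\frac{a_k}{n_k}\leq t^2\omega(t). $$
This proves (ii).

Let $W_N(y):=\sum_{k\leq N}a_k\cos(n_ky)$. The function $y\mapsto y+\partial_yg(2^{-N},y)=2y+2^{-N}W_N(y)$ is $\frac52$-Lipschitz. It takes the value $x$ at $y_x(2^{-N})$ and the value $x+2^{-N}W_N(x/2)$ at $y_x(0)=x/2$. Hence
\begin{equation}\label{lac}
2^N\,|y_x(2^{-N})-y_x(0)|\geq\tfrac25\,|W_N(x/2)|.
\end{equation}
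By Zygmund's theorem \cite[Chapter~V, \S6]{Zyg}, a lacunary trigonometric series whose coefficients are not square summable has unbounded partial sums almost everywhere. This proves (iii).
\end{proof}

\begin{remark}\label{residual}
Carry out the same construction with $\omega(t)=(\ln t)^{-2}$ near $0$. Then $g$ is admissible, but $\sum_ka_k=\infty$. Hence $W_N(y)\to+\infty$ whenever $y/(2\pi)$ is a dyadic rational, and $(W_N)$ is unbounded on a dense $G_\delta$ set. By \eqref{lac}, the exceptional sets in Theorems~\ref{main} and~\ref{mainVI} are then residual, although $f_0(y)=y^2/2$. In particular $(t,x)\mapsto y_x(t)$ is not Lipschitz continuous near any point $(0,x)$. Also $n_N(g_1(y+1/n_N)-g_1(y))=W_N(y)+O(1)$, so $g_1$ is Lipschitz continuous on no interval.
\end{remark}

\subsection{Comments on the trace condition}

The classical form of Alexandrov's theorem fails in Hilbert space \cite{MM}. For $t$-independent functions, however, twice epi-differentiability holds outside a Haar null set with no compactness assumption, by Lemma~\ref{gateaux}. The obstruction below is therefore caused by the parameter.

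\begin{theorem}\label{sharp2}
Let $K$ be a weight with $\tr K=\infty$. There is an admissible function $g$ such that
$$ \lim_{t\to0}\frac{\Vert y_x(t)-y_x(0)\Vert}{t}=+\infty $$
for every $x\in\H$ outside a Haar null set.
\end{theorem}

\begin{proof}
We write $y_j:=\langle y,e_j\rangle$ and $r^+:=\max(r,0)$.

\medskip

\emph{Step 1: one-dimensional pieces.} Split the indices into finite blocks $I_k$, $k\geq2$, with $16^k\leq\sum_{j\in I_k}\kappa_j\leq2\cdot16^k$. Choose $\delta_k>0$ so small that the numbers $\sigma_j:=\delta_k/\kappa_j$, $j\in I_k$, satisfy $\sum_j\sigma_j^2<\infty$. Set $a_k:=k16^{-k}\delta_k$, so that $a_k\leq\sigma_j/4$ for $j\in I_k$.

For $j\in I_k$, let $\Lambda_j:=\sigma_j(\Z+\frac12)$. Let $\psi_j$ be the continuous function that vanishes at $0$ and has slope $m$ between $\sigma_j(m-\frac12)$ and $\sigma_j(m+\frac12)$ for each $m\in\Z$. Let
$$ \pi_j(r):=\tfrac12\big(a_k-\dist(r,\Lambda_j)\big)^+. $$
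The only downward jumps of $\pi_j'$ are at the points of $\Lambda_j$ and have size $1$. Hence $\psi_j$ and $\psi_j+\pi_j$ are both convex. Moreover $|\psi_j'(r)|$ and $|\pi_j'(r)|$ are at most $2|r|/\sigma_j$, so that
\begin{equation}\label{slope}
\delta_k\big(|\psi_j'(r)|+|\pi_j'(r)|\big)\leq4\kappa_j|r|.
\end{equation}
Put $\Psi_k(y):=\sum_{j\in I_k}\psi_j(y_j)$ and $S_k(y):=\sum_{j\in I_k}\pi_j(y_j)$.

\medskip

\emph{Step 2: a Haar null set.} For $x\in\H$ and $j\in I_k$, let $Y_j:=\prox_{\delta_k\psi_j}(x_j)$. As a function of $x_j$, the distance $\dist(Y_j,\Lambda_j)$ has period $\sigma_j+\delta_k$. Over one period it vanishes on a set of length $\delta_k$, and it lies in $(0,a_k)$ on a set of length $2a_k$.

Now let $x=c+\sum_jX_je_j$, where $c\in\H$ is fixed and the $X_j$ are independent and uniformly distributed on $[0,\sigma_j+\delta_k]$. The series converges in $\H$ since $\delta_k\leq\sigma_j$. The distances $\dist(Y_j,\Lambda_j)$ are independent, their laws do not depend on $c$, and
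$$ \mathbb P\big(\dist(Y_j,\Lambda_j)=0\big)\in\big[\tfrac12\kappa_j,\kappa_j\big], $$
$$ \mathbb P\big(0<\dist(Y_j,\Lambda_j)<a_k\big)\in\big[k16^{-k}\kappa_j,\kappa_j\big]. $$
Thus the mean $m_k$ of $S_k(Y)$ does not depend on $c$, and $m_k\geq k\delta_k/4$. The variance of $S_k(Y)$ is at most $\frac12a_k^2\sum_{j\in I_k}\kappa_j\leq k^216^{-k}\delta_k^2$. Set $\alpha_k:=m_k-2^{-k}\delta_k>0$ and $\beta_k:=m_k+2^{-k}\delta_k$. Call the block $I_k$ \emph{good for $x$} if
$$ \alpha_k<S_k(Y)<\beta_k\quad\text{and}\quad0<\dist(Y_j,\Lambda_j)<a_k\text{ for some }j\in I_k. $$
By Chebyshev's inequality and independence, $I_k$ fails to be good with probability at most $k^24^{-k}+e^{-k}$, for every $c$. By the Borel--Cantelli lemma, the Borel set of those $x$ for which infinitely many blocks are not good is Haar null.

\medskip

\emph{Step 3: the function.} With $b_k(t):=\min(t,\delta_k)$, define $g:=\sum_kg^k$, where
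$$ g^k(t,\cdot):=\delta_k\Psi_k+\big(\delta_k-b_k(t)\big)(S_k-\beta_k)^++b_k(t)(S_k-\alpha_k)^+. $$
For every $\alpha$, the function $\Psi_k+(S_k-\alpha)^+=\max(\Psi_k,\Psi_k+S_k-\alpha)$ is convex. Hence $g^k(t,\cdot)$ is convex. It vanishes at $0$, and by \eqref{slope} its $j$-th partial derivative is bounded by $4\kappa_j|y_j|$. So $g(t,\cdot)$ is finite, convex and $(K,4R)$-Lipschitz on $\B_R$.

Let $r_k:=(S_k-\alpha_k)^+-(S_k-\beta_k)^+$, so that $0\leq r_k\leq2^{1-k}\delta_k$ and $g(t,\cdot)-g(0,\cdot)=\sum_kb_k(t)r_k$. Then the estimate in (H1) holds with $g_1:=\sum_kr_k$, $g_2:=0$ and
$$ \omega(t):=\sum_{k:\,\delta_k<t}2^{1-k}\,\frac{\delta_k}{t}. $$
We have $\omega(t)\to0$ as $t\to0$ and $\int_0^\infty\omega(t)\,dt/t=\sum_k2^{1-k}<\infty$. Hence $g$ is admissible.

\medskip

\emph{Step 4: conclusion.} The proximal problem splits over the blocks. Let $I_k$ be good for $x$ and let $t\leq\delta_k$. On the open set $\{\alpha_k<S_k<\beta_k\}$, the function $g^k(t,\cdot)$ differs by a constant from the separable convex function $\delta_k\Psi_k+tS_k$. The proximal point of the latter has coordinates $\prox_{\delta_k\psi_j+t\pi_j}(x_j)$, which are within $t/2$ of $Y_j$. For small $t$ it thus lies in that open set. Local minimizers of convex functions are global, so it is then the $I_k$-component of $y_x(t)$.

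Take $j\in I_k$ with $0<\dist(Y_j,\Lambda_j)<a_k$. Near $Y_j$ the function $\psi_j$ is affine, and $\pi_j$ is affine with slope $\pm\frac12$. Hence $|\langle y_x(t)-y_x(0),e_j\rangle|=t/2$ for small $t$. If $x$ has at least $N$ good blocks, it follows that
$$ \liminf_{t\to0}\frac{\Vert y_x(t)-y_x(0)\Vert}{t}\geq\frac{\sqrt N}{2}. $$
By Step 2, outside a Haar null set this holds for every $N$.
\end{proof}

\end{document}
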